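# Matching Temporal Weighting on Streaming Data Without Storing the Past

Claude

*Autonomous unpublished manuscript*

**Abstract**—A standard way to learn from streaming data is to minimize, at each time step, a temporally weighted average of the past losses. This requires storing the past. In this work, we determine how much the stored samples help in predicting the next one. We consider smooth, strongly convex losses with condition number $\kappa$, and any weights that do not increase with age and give weight $1/n$ to the newest sample. Sliding windows, discounting and power laws are examples. We show that, on every data stream, one gradient step on the newest sample, with a suitable constant step size, has a long-run prediction loss at most $\mathcal O(\sqrt\kappa\,\ln n/n)$ above that of the exact weighted minimizer. Analyses based on minimizer drift give only $n^{-2/3}$. Combining logarithmically many step sizes yields one algorithm that competes with all such weightings at once. A well-chosen discount factor is likewise nearly as good as any of them. Finally, we prove that $\min\{\sqrt\kappa/n,\,n^{-2/3}\}$ is the optimal gap, up to logarithmic factors, for learners that store polylogarithmically many bits per model parameter.

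## I. Introduction

A model deployed on streaming data can be kept up to date in two ways. The first is to retain the sample losses $f_1,\dots,f_t$, weight them by age, and retrain:

$$
\overline w_t^*=\arg\min_{w\in\mathbb R^d}F_t(w),\qquad F_t(w)\triangleq\sum_{i=1}^t a_i(t)f_i(w). \tag{1}
$$

The second is to take one gradient step on each new sample and then discard it. Retraining costs far more memory and computation, so one would like to know what it gains.

Ul Abrar, Michelusi and Larsson [1] studied (1) as a structured case of time-varying optimization [2]. They bounded the tracking error (TE) of gradient descent, that is, its distance to $\overline w_t^*$, under uniform and discounted weights. Their later work [3] covers networks and general nonincreasing weights. When the newest sample has weight $1/n$, the minimizer drifts by $\mathcal O(1/n)$ per step, and a single agent attains a TE of that order. The updates use every sample of nonzero weight, and [1] leaves memory-constrained learning open. Moreover, the target of the TE depends on the weights, so the TE cannot tell which weights are better. We therefore compare all methods by their loss on the next sample.

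Online learning partly answers how online gradient descent (OGD) [4] fares in this comparison. For uniform weights, the be-the-leader lemma [5] and logarithmic regret [6] suffice. For discounted weights, the minimizer's loss on the next sample is, in the long run, at least the training loss $\min F_t$. Discounted and adaptive regret bounds [7]–[9], which compete with the training loss, then apply. This argument fails for general weights: a sliding window can predict *better* than it fits, by a constant (Section V). The remaining tool is dynamic regret against an arbitrary path with drift $\mathcal O(1/n)$. Its optimal rate is $n^{-2/3}$ per step, up to logarithmic and dimension factors [10]. This far exceeds the statistical error $1/n$ of a window of $n$ samples.

Several other lines of work are related. Regret against history-dependent strategies was studied in [11]. For i.i.d. data, a single pass can match the empirical risk minimizer [12]. Under drift, risk bounds are known for stochastic gradient methods [13] and weighted risk minimization [14]. For isotropic regression with bounded drift speed, [15] shows that small steps on the current batch attain the minimax rate. These statistical results do not compare the two methods on an individual stream. Memory lower bounds for continual learning [16] concern the retention of old tasks rather than prediction.

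In this work, we show that the structure of (1) reduces the gap from $n^{-2/3}$ to $\mathcal O(\sqrt\kappa\,\ln n/n)$, with no assumption on how the data evolve. The main step is an inequality stating that the weighted minimizer predicts no better than suitable slowly varying paths chosen in hindsight (Theorem 1). The guarantees for OGD and for discounting follow from it (Theorem 2). We then show that no learner with small memory can improve the dependence on $n$ or $\kappa$ by more than logarithmic factors (Theorem 3).

Section II describes the model, Section III proves the upper bounds, and Section IV proves the lower bounds. Section V treats quadratic losses in closed form, and Section VI concludes.

## II. System Model

An agent receives one sample per time step, with loss $f_t:\mathbb R^d\to\mathbb R$. A *fading kernel* is a sequence $b_1\ge b_2\ge\dots\ge0$ with $\sum_kb_k=1$. As in [3], it defines the weights in (1) by

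$$
a_i(t)=\frac{b_{t+1-i}}{b_1+\dots+b_t},\qquad i=1,\dots,t. \tag{2}
$$

We call $n\triangleq1/b_1$ the *length* of the kernel. The sliding window has $b_k=1/n$ for $k\le n$. Discounting with factor $\gamma\in[0,1)$ has $b_k=(1-\gamma)\gamma^{k-1}$ and $n=1/(1-\gamma)$. Start-up effects over a horizon $T$ are measured by $\tau_T\triangleq\sum_kb_k\min\{k,T\}$. We have $\tau_T\le n$ in these two examples, and $\tau_T/T\to0$ for every kernel.

The agent chooses a model $w_t$ before seeing $f_t$. We define its prediction loss (PL), and its prediction gap (PG) relative to the weighted minimizer, as

$$
\mathrm{PL}(w)\triangleq\frac1T\sum_{t=1}^Tf_t(w_t),\qquad 
\mathrm{PG}(T)\triangleq\mathrm{PL}(w)-\frac1T\sum_{t=1}^Tf_t(\overline w^*_{t-1}). \tag{3}
$$

The benchmark in (3) has unlimited memory and solves (1) exactly. In contrast, OGD stores no samples:

$$
w_{t+1}=\Pi_{\mathcal W}\big(w_t-\eta\nabla f_t(w_t)\big). \tag{4}
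$$

Here $\Pi_{\mathcal W}$ is the projection onto the set $\mathcal W$ introduced below, and $w_1,\overline w_0^*\in\mathcal W$ are arbitrary.

## III. Prediction Gap Analysis

We use two assumptions.

**Assumption 1.** Each $f_t$ is $L$-smooth and $\mu$-strongly convex. We write $\kappa\triangleq L/\mu$.

**Assumption 2.** There are a compact convex set $\mathcal W$ and a constant $G$ such that $w-\frac1L\nabla f_t(w)\in\mathcal W$ and $\|\nabla f_t(w)\|\le G$ for all $w\in\mathcal W$ and all $t$.

Assumption 2 follows from the bounded-minimizer assumption of [1] (Lemma 1 in the Appendix). It also holds when $f_t$ is $\frac\mu2\|w\|^2$ plus a $G/2$-Lipschitz loss, with $\mathcal W$ the ball of radius $G/(2\mu)$.

By strong convexity, $\mathcal W$ has diameter at most $2G/\mu$. It contains the minimizer of every convex combination of the losses, because gradient descent on that combination with step $1/L$ stays in $\mathcal W$.

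Replacing $f_t(w)$ by $\frac{\mu}{G^2}f_t(Gw/\mu)$ gives $\mu=G=1$ and $L=\kappa$. We use this normalization in this section, except in statements where $\mu$ and $G$ appear.

Fix $T$ and extend $f_1,\dots,f_T$ periodically to all $t\in\mathbb Z$. Define the periodic counterparts of $F_{t-1}$ and $\overline w^*_{t-1}$ by

$$
H_t\triangleq\sum_{k\ge1}b_kf_{t-k},\qquad z_t\triangleq\arg\min H_t .
$$

For $1\le t\le T$, the terms of $H_t$ with $k<t$ have zero total gradient at $\overline w^*_{t-1}$. Hence $\|z_t-\overline w^*_{t-1}\|\le\|\nabla H_t(\overline w^*_{t-1})\|\le\sum_{k\ge t}b_k$. Summing over $t$ gives

$$
\Big|\mathrm{PL}(z)-\frac1T\sum_{t=1}^Tf_t(\overline w^*_{t-1})\Big|\le\frac{\tau_T}T. \tag{5}
$$

Since the kernel is nonincreasing, the numbers $p_k\triangleq n(b_k-b_{k+1})$, $k\ge1$, form a probability distribution. In terms of them,

$$
H_{t+1}-H_t=\frac{\phi_t}n,\qquad \phi_t\triangleq f_t-\sum_{k\ge1}p_kf_{t-k}. \tag{6}
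$$

For $T$-periodic sequences, let $\langle u,v\rangle_T\triangleq\frac1T\sum_{t=1}^T\langle u_t,v_t\rangle$, with norm $\|\cdot\|_T$. Let $(Su)_t\triangleq u_{t+1}$ and $\Delta\triangleq S-I$. For a time scale $y>0$, define the low-pass filter

$$
P_y\triangleq(I+y^2\Delta^*\Delta)^{-1}.
$$

It multiplies the Fourier coefficient at frequency $\omega$ by $1/(1+y^2\lambda^2)$, where $\lambda\triangleq|e^{\mathrm i\omega}-1|$. Since $P_y^{-1}=(1+2y^2)I-y^2(S+S^{-1})$, the Neumann series shows that $P_y$ is a convex combination of shifts. It therefore maps $\mathcal W$-valued sequences to $\mathcal W$-valued sequences.

### A. Comparison With Slowly Varying Paths

We first establish two properties of $z$ that a generic path with the same drift need not have. The first adapts the be-the-leader argument [5].

**Proposition 1.** $\sum_{k\ge1}p_k\,\mathrm{PL}(S^kz)\le\mathrm{PL}(z)$.

*Proof.* By (6), $\min H_{t+1}\le H_{t+1}(z_t)=\min H_t+\phi_t(z_t)/n$. Summing over one period gives $\sum_t\phi_t(z_t)\ge0$, which is the claim. ∎

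The second says that $z$ moves on a given time scale only if the gradients along it have energy on that scale. For $k\ge0$, let $g^k_t\triangleq\nabla f_t(z_{t+k})$. Write $\mathbb E_k$ for the average with weight $1/2$ on $k=0$ and weight $p_k/2$ on each $k\ge1$. Define

$$
\mathcal E(y)\triangleq\mathbb E_k\langle g^k,P_yg^k\rangle_T,\qquad
\mathcal D(y)\triangleq\langle\Delta z,P_y\Delta z\rangle_T. \tag{7}
$$

**Proposition 2.** If $0<y\le n/(8\kappa)$, then $\mathcal D(y)\le16\,\mathcal E(y)/n^2$.

*Proof.* Let $q_t\triangleq\nabla\phi_t(z_t)$, so that $q=g^0-\sum_kp_kS^{-k}g^k$. The shift is unitary and commutes with $P_y$. The triangle and Jensen inequalities therefore give $\langle q,P_yq\rangle_T\le4\mathcal E(y)$.

By strong convexity, $\nabla H_t(z_t)=0$ and (6),

$$
\|z_{t+j}-z_t\|\le\|\nabla H_{t+j}(z_t)\|=\frac1n\Big\|\sum_{i=0}^{j-1}\nabla\phi_{t+i}(z_t)\Big\|.
$$

Each $\nabla\phi_t$ is $2\kappa$-Lipschitz, so $\|\nabla\phi_{t+i}(z_t)-q_{t+i}\|\le2\kappa\|z_{t+i}-z_t\|$. Setting $\delta_j\triangleq\|(S^j-I)z\|_T$ and $\sigma_j\triangleq\|\sum_{i=0}^{j-1}S^iq\|_T$, we obtain

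$$
\delta_j\le\frac{\sigma_j}n+\frac{2\kappa}n\sum_{i=0}^{j-1}\delta_i,\qquad j\ge0. \tag{8}
$$

Choose $\beta\in(0,1)$ with $y=\sqrt\beta/(1-\beta)$, and let $|\delta|_\beta^2\triangleq\sum_{j\ge0}(1-\beta)\beta^j\delta_j^2$. Delaying a sequence by one index multiplies this norm by $\sqrt\beta$. The partial-sum operator in (8) thus has norm at most $\sqrt\beta/(1-\sqrt\beta)\le2y$. Since $4\kappa y/n\le1/2$ and $\delta$ is bounded, (8) yields $|\delta|_\beta\le\frac2n|\sigma|_\beta$.

Summing geometric series gives

$$
\sum_{j\ge0}(1-\beta)\beta^j\Big|\sum_{l=0}^{j-1}e^{\mathrm il\omega}\Big|^2=\frac{\beta(1+\beta)}{(1-\beta)^2+\beta\lambda^2}=\frac{(1+\beta)y^2}{1+y^2\lambda^2}.
$$

By Parseval's identity, $|\sigma|_\beta^2=(1+\beta)y^2\langle q,P_yq\rangle_T$. Since $S^j-I=\sum_{i<j}S^i\Delta$, we likewise have $|\delta|_\beta^2=(1+\beta)y^2\mathcal D(y)$. Hence $\mathcal D(y)\le\frac4{n^2}\langle q,P_yq\rangle_T\le\frac{16}{n^2}\mathcal E(y)$. ∎

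We now compare $z$ with the best path in hindsight under a penalty on movement:

$$
\mathcal J(y)\triangleq\min_u\Big\{\mathrm{PL}(u)+\frac{\kappa y^2}2\|\Delta u\|_T^2\Big\},
$$

where $u$ ranges over the $T$-periodic sequences in $\mathcal W$.

**Theorem 1.** For every fading kernel and every stream satisfying Assumptions 1 and 2,

$$
\frac1Y\int_0^Y\mathcal J(y)\,dy\le\mathrm{PL}(z),\qquad Y\triangleq\frac n{10\kappa}. \tag{9}
$$

*Proof.* Fix $y\in(0,Y]$ and $k\ge0$. We construct a path by shifting $z$, taking one gradient step, and filtering:

$$
v\triangleq S^kz-g^k/\kappa,\qquad u\triangleq P_yv .
$$

By Assumption 2, both sequences lie in $\mathcal W$. Smoothness gives

$$
\mathrm{PL}(u)\le\mathrm{PL}(S^kz)-\frac{\|g^k\|_T^2}{2\kappa}+\frac\kappa2\|u-v\|_T^2 .
$$

From $I-P_y=y^2\Delta^*\Delta P_y$ we get $\|u-v\|_T^2+y^2\|\Delta u\|_T^2=\langle v,(I-P_y)v\rangle_T$. Expanding $v$ then gives

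$$
\mathcal J(y)\le\mathrm{PL}(S^kz)+\frac{\kappa y^2}2\mathcal D(y)-\langle g^k,(I-P_y)S^kz\rangle_T-\frac{\langle g^k,P_yg^k\rangle_T}{2\kappa}. \tag{10}
$$

To bound the cross term, note that the frequency response of $I-P_y$ satisfies

$$
\frac{y^2\lambda^2}{1+y^2\lambda^2}\le\sin^2(\arctan Y\lambda)\le\arctan Y\lambda=\int_0^Y\frac{\lambda\,ds}{1+s^2\lambda^2}.
$$

Let $\mathcal I\triangleq\int_0^Y\mathcal E(s)\,ds$. Parseval's identity, the Cauchy–Schwarz inequality and Proposition 2 give

$$
\mathbb E_k\big|\langle g^k,(I-P_y)S^kz\rangle_T\big|\le\int_0^Y\sqrt{\mathcal E(s)\mathcal D(s)}\,ds\le\frac{4\mathcal I}n .
$$

Averaging (10) over $k$ and applying Propositions 1 and 2, we find

$$
\mathcal J(y)-\mathrm{PL}(z)\le\Big(\frac{8\kappa Y^2}{n^2}-\frac1{2\kappa}\Big)\mathcal E(y)+\frac{4\mathcal I}n .
$$

The integral of the right-hand side over $(0,Y]$ equals $\big(\frac8{100}-\frac12+\frac4{10}\big)\mathcal I/\kappa\le0$. ∎

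**Remark 1.** The last term of (10) is the gain from the gradient step. It need not cover the cost of filtering at any single scale, but it does so on average over the scales. Offsetting regret by a locally improved comparator is also an idea in [10].

### B. Gradient Descent and Discounted Weights

OGD and the discounted minimizer both compete with slowly varying paths (Lemma 2 in the Appendix). Combining this with Theorem 1 gives our main guarantee.

**Theorem 2.** Let Assumptions 1 and 2 hold. For every stream, horizon $T$ and fading kernel of length $n$:

(a) For some step size $\eta\in\{2^{-j}/\mu:0\le j\le\log_2n\}$, OGD satisfies

$$
\mathrm{PG}(T)\le\frac{G^2}\mu\Big(\frac{10\sqrt\kappa\,(1+\ln n)}n+\frac{n+\tau_T}T\Big). \tag{11}
$$

(b) If the agent instead predicts with the $\gamma$-discounted minimizer, then

$$
\inf_{0\le\gamma<1}\mathrm{PG}(T)\le\frac{G^2}\mu\Big(\frac{5\kappa\,(1+\ln n)}n+\frac{n+\tau_T}T\Big). \tag{12}
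$$

*Proof.* (a) Let $\ell^*$ be the smallest PL among the listed step sizes. Since $f_t-\min f_t\le\frac12$ on $\mathcal W$, we have $\ell^*\le\mathcal J(y)+\frac12$ for every $y$.

For $1/\sqrt\kappa\le y\le Y$, the number $1/(y\sqrt\kappa)$ lies in $[1/n,1]$. Round it up to a listed step size and apply Lemma 2 to the path attaining $\mathcal J(y)$. Together, the two bounds give

$$
\ell^*\le\mathcal J(y)+\min\Big\{1,\frac1{y\sqrt\kappa}\Big\}+\frac nT,\qquad0<y\le Y.
$$

The average of the middle term over $(0,Y]$ is at most $(1+\ln n)/(Y\sqrt\kappa)$. Now (9) and (5) yield (11).

(b) Let $\ell^*$ be the infimum of the PL over $\gamma$. For $1\le y\le Y$, apply Lemma 2 with $1-\gamma=1/y$. As above, $\ell^*\le\mathcal J(y)+\frac12\min\{1,1/y\}+n/T$ on $(0,Y]$. Averaging gives (12). ∎

The best step size depends on the stream. It can be learned by the usual aggregation over a grid, as in [17], [18].

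**Corollary 1.** Run (4) with the step sizes $2^{-j}/\mu$, $j=0,\dots,J$. Predict with the average of the iterates $w_t^{(j)}$, using weights proportional to $\exp\big(-\frac\mu{G^2}\sum_{i<t}f_i(w_i^{(j)})\big)$. This algorithm satisfies (11), with the additional term $G^2\ln(J+1)/(\mu T)$, simultaneously for all $T$ and all fading kernels with $n\le2^J$.

*Proof.* In normalized units, $(f_t')^2\le1\le f_t''$ almost everywhere along each unit-speed segment in $\mathcal W$. Hence $e^{-f_t}$ is concave on $\mathcal W$. For such losses, the cumulative loss of the exponentially weighted average exceeds that of the best of $J+1$ predictors by at most $\ln(J+1)$ [19, Ch. 3]. ∎

**Remark 2.** The order $1/n$ is that of the benchmark's own statistical error. Suppose the samples are independent, with arbitrarily changing distributions and gradient variance at least $\sigma^2$ on $\mathcal W$. For the sliding window and any fixed $w\in\mathcal W$,

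$$
\mathbb E\|\overline w_t^*-w\|^2\ge\mathbb E\|\nabla F_t(w)\|^2/L^2\ge\sigma^2/(L^2n).
$$

The window's excess risk is therefore at least $\sigma^2/(2\mu\kappa^2n)$. For fixed $\kappa$ and $G/\sigma$, the algorithm of Corollary 1 thus has a long-run excess risk within a factor $\mathcal O(\ln n)$ of the window's, *for every drift pattern*. A gap of order $n^{-2/3}$ would give only a factor $n^{1/3}$.

## IV. Lower Bounds Under Limited Memory

We say that a learner has *memory* $M\in\{1,2,\dots\}$ if it carries only $Md$ bits from one time step to the next. It sees each $f_t$ in full, knows $t$, and has unlimited computation. It may also use a random seed independent of the stream. All entropies below are in nats and are conditioned on this seed.

**Theorem 3.** Let the benchmark be the sliding window of length $n$, and let $\bar\kappa\triangleq\min\{\kappa,n^{2/3}\}$. There are absolute constants $c,\kappa_0>0$ such that, for all sufficiently large $d$, each of the following holds for some random stream satisfying Assumptions 1 and 2.

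(a) If $\bar\kappa\ge\kappa_0$, every learner with memory $M\le c\sqrt{\bar\kappa}/\ln\bar\kappa$ has

$$
\liminf_{T\to\infty}\mathbb E\,\mathrm{PG}(T)\ge c\,\frac{G^2}\mu\,\frac{\sqrt{\bar\kappa}}{n\ln\bar\kappa}.
$$

(b) For any $\kappa\ge1$, every learner with memory $M\le n/800$ has

$$
\liminf_{T\to\infty}\mathbb E\,\mathrm{PG}(T)\ge c\,\frac{G^2}\mu\,\frac1{Mn}.
$$

By rescaling, it suffices to prove each part for $\mu=1$ and one absolute value of $G$.

### A. Dependence on the Condition Number

In the stream for part (a), each sample has a random label $s_t$ and a feature vector $\nu_t$. The feature vector involves labels about $n$ steps in the future. As old samples leave the window, they move the minimizer toward the labels that are about to arrive. The features enter only through a nonnegative hinge, so a learner can achieve negative loss only by anticipating the labels.

*Proof of Theorem 3(a).* Let $C_1$ be the constant of Lemma 3, and set $\xi\triangleq\min\{10^{-4},1/(2\sqrt{C_1})\}$. Let $N\triangleq\lfloor c_1\sqrt{\bar\kappa}/\ln\bar\kappa\rfloor$. For $c_1$ small and $\kappa_0$ large,

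$$
\xi N\ge8,\qquad1+C_1N^2\ln^2N\le\kappa,\qquad N^3\ln^2N\le n .
$$

Take $s_t,\nu_t,v_t,h,A,\varepsilon$ from Lemma 3, with $D=d-2N^2$. Note that $A\le2\xi^2N^3/n$.

Let $\chi\ge0$ be the smoothed hinge that vanishes on $(-\infty,-3\varepsilon]$ and has derivative $\chi'(r)=\min\{1,(3+r/\varepsilon)_+\}$. Then $\chi'=1$ on $[-2\varepsilon,\infty)$ and $\chi(0)=5\varepsilon/2$. Define

$$
f_t(w)\triangleq\tfrac12\|w\|^2-\langle s_t,w\rangle+\chi\big(\langle\nu_t,w\rangle-h(0)\big), \tag{13}
$$

omitting the last term if $\|\nu_t\|^2>2C_1A\ln^2N$.

The function $f_t$ is $1$-strongly convex, and its smoothness constant is at most $1+2C_1A\ln^2N/\varepsilon\le\kappa$. Since $2C_1A\ln^2N\le4C_1\xi^2\le1$, the last two terms of (13) are together $2$-Lipschitz. Assumption 2 therefore holds with $G=4$.

*Loss of the window.* Fix $t>n$ and let $D\to\infty$. By the law of large numbers over the coordinates, all inner products among $s_{t-k}$ and $\nu_{t-k}$, $0\le k\le n$, converge in probability to their means. Their joint law does not depend on $t$.

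By Lemma 3(iii) and (iv), with probability tending to one, none of these hinges is omitted and $\langle\nu_{t-k},v_t\rangle-h(0)\ge-2\varepsilon$ for $1\le k\le n$. On this event,

$$
\nabla F_{t-1}(v_t)=v_t-\frac1n\sum_{k=1}^n(s_{t-k}-\nu_{t-k})=0,
$$

so $\overline w^*_{t-1}=v_t$. The losses are bounded on $\mathcal W$ uniformly in $D$. By Lemma 3(i) and (ii), $\mathbb Ef_t(\overline w^*_{t-1})$ therefore converges to

$$
\frac12\mathbb E\|v_t\|^2-\frac{\xi N}n+\frac{5\varepsilon}2\le\frac{1+2040\,\xi^2N-\xi N}n<-\frac{\xi N}{2n}.
$$

For large $d$, it is at most $-\xi N/(2n)$ for all $t>n$.

*Loss of the learner.* Divide time into blocks of length $\lceil n/2\rceil$. For $t$ in a block, let $\mathcal G_t$ be generated by the seed, the learner's state at the start of the block, all labels outside the block, and the labels of the block before time $t$.

The features in a block depend only on labels outside it. Hence $w_t$ is $\mathcal G_t$-measurable. Since $\chi\ge0$,

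$$
\mathbb Ef_t(w_t)\ge-\tfrac12\,\mathbb E\big\|\mathbb E[s_t\mid\mathcal G_t]\big\|^2\ge-\frac{D\ln2-\mathsf H(s_t\mid\mathcal G_t)}D .
$$

The second step uses subadditivity of the entropy $\mathsf H$ and Pinsker's inequality, by which a random sign with mean $x$ has entropy at most $\ln2-x^2/2$.

By the chain rule, the numerators over one block sum to the mutual information between the block's labels and the state, given the other labels. This is at most $Md\ln2$. For $d\le2D$, the learner's long-run expected loss is thus at least $-3M/n$. If $M\le\xi N/12$, the gap is at least $\xi N/(4n)$. ∎

### B. Well-Conditioned Losses

For part (b), we use a stream on which the window is almost the Bayes predictor.

*Proof of Theorem 3(b).* Let $s_t\sim\mathcal N(0,I/d)$ be independent and let $\rho\triangleq1-1/n$. Consider the stationary process

$$
c_t=\rho v_t+s_t,\qquad v_t\triangleq\frac1n\sum_{k=1}^nc_{t-k}.
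$$

Then $v_t=\sum_{j\ge1}e_js_{t-j}$, where $e_j=\frac1n\mathbf 1\{j\le n\}+\frac\rho n\sum_{k=1}^ne_{j-k}$ and $e_j=0$ for $j\le0$. This recursion gives $0\le e_j\le3/n$ and $\sum_je_j=n$. Hence $\mathbb E\|v_t\|^2\le3$ and $\mathbb E\|c_t\|^2\le4$.

Let $\mathcal W$ be the ball of radius $3$ and $f_t(w)\triangleq\frac12\|w-\Pi_{\mathcal W}c_t\|^2$, so that $G=6$. We may assume $w_t\in\mathcal W$. As $d\to\infty$, the projection changes $c_t$ by $o(1)$ in mean square. Let $\epsilon_t\triangleq\mathbb E\|w_t-\rho v_t\|^2$. For large $d$, the expected gap at each time $t>n$ is

$$
\frac{\epsilon_t}2-\frac{\mathbb E\|v_t\|^2}{2n^2}+o(1)\ge\frac{\epsilon_t}2-\frac2{n^2}. \tag{14}
$$

Fix $t_0$ and let $X\triangleq(c_t)_{t<t_0}$. Let $Z$ consist of the learner's state at time $t_0$ and $c_{t_0},\dots,c_{t_0+n-1}$. We have $\mathbb E\|c_t-w_t\|^2=1+\epsilon_t$. The chain rule and the Gaussian maximum-entropy bound therefore give

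$$
\mathsf I(X;Z)\le Md+\frac d2\sum_{t=t_0}^{t_0+n-1}\epsilon_t. \tag{15}
$$

Next, let $m\triangleq\lfloor n/(4M)\rfloor$ and $t_i\triangleq t_0+im$. For $1\le i\le4M$, define

$$
U_i\triangleq\sum_{t=t_{i-1}}^{t_i-1}c_{t-n}=\sum_{t=t_{i-1}}^{t_i-1}c_t-n(v_{t_i}-v_{t_{i-1}}).
$$

The first expression shows that $U_i$ is a function of $X$. It also contains $m$ innovations that are independent of $U_1,\dots,U_{i-1}$, each with coefficient at least one. Its conditional covariance is therefore at least $(m/d)I$.

Substituting $w_t/\rho$ for $v_t$ in the second expression estimates $U_i$ from $Z$ with mean squared error at most $3n^2(\epsilon_{t_{i-1}}+\epsilon_{t_i})$. Using the maximum-entropy bound and $\ln(1/x)\ge1-x$, we obtain

$$
\mathsf I(X;Z)\ge\frac d2\sum_{i=1}^{4M}\Big(1-\frac{3n^2(\epsilon_{t_{i-1}}+\epsilon_{t_i})}m\Big). \tag{16}
$$

The $\epsilon_t$ are bounded. Let $\bar\epsilon$ be the lower limit of their time averages. Averaging (15) and (16) over $t_0$ and using $m\ge n/(8M)$ gives $2M\le(192M^2+1)n\bar\epsilon$. Thus $\bar\epsilon\ge1/(100Mn)$, and (14) yields a gap of at least $1/(400Mn)$. ∎

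**Remark 3.** The upper and lower bounds match up to logarithmic factors. If part (a) does not apply, then $\sqrt{\bar\kappa}/\ln(e\bar\kappa)=\mathcal O(M)$. For every $M\le n/800$, the two parts therefore give a gap of order at least $\sqrt{\bar\kappa}/(M^2n\ln(e\bar\kappa))$, in normalized units.

Conversely, the algorithm of Corollary 1 with $J=\lceil\log_2n\rceil$ has long-run gap $\mathcal O(\sqrt{\bar\kappa}\,\ln n/n)$. For $\kappa>n^{2/3}$, this follows from Lemma 2 with $u=z$ and $\eta\asymp n^{-2/3}$, since (8) gives $\|\Delta z\|_T\le2/n$.

This algorithm needs only memory $\mathcal O(\ln^2n)$. Rounding each iterate to an $n^{-2}$-net of $\mathcal W$ adds $\mathcal O(n^{-2})$ to (17), and hence $\mathcal O(1/n)$ to the gap. Resetting the aggregation weights every $n$ steps and storing their logarithms to precision $n^{-2}$ adds $\mathcal O(\ln n/n)$.

Consequently, for memory $M=\lceil\ln^an\rceil$ with any fixed $a>2$, the optimal worst-case long-run gap is

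$$
\frac{G^2}\mu\min\Big\{\frac{\sqrt\kappa}n,\ n^{-2/3}\Big\}
$$

up to factors polylogarithmic in $n$.

## V. Exact Results for Quadratic Losses

Let $f_t(w)=\frac12\|w\|^2-\langle c_t,w\rangle$, and identify $\mathbb C$ with $\mathbb R^2$. The weighted minimizer and OGD with $\eta\le1$ are then linear filters of $c_t$. On the input $c_t=e^{\mathrm i\omega t}$, a filter with response $B(\omega)$ has long-run prediction loss $\frac12(|1-B|^2-1)$.

For OGD, $|1-B|^2=\lambda^2/(\eta^2+(1-\eta)\lambda^2)$. For the sliding window at the frequencies $\omega_l\triangleq(2\pi l+\pi/2)/n$,

$$
\operatorname{Re}B(\omega_l)=\frac{\cot(\omega_l/2)-1}{2n},\qquad|B(\omega_l)|^2=\frac1{2n^2\sin^2(\omega_l/2)}.
$$

The window's training loss is $\min F_t=-\frac12|B|^2$. At $\omega_1$, it exceeds the prediction loss by $\operatorname{Re}B-|B|^2$, which tends to $\frac2{5\pi}-\frac8{25\pi^2}\approx0.095$ as $n\to\infty$. Competing with the training loss is therefore not enough to obtain Theorem 2.

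Superposing these frequencies shows that the logarithm in (11) is necessary.

**Proposition 3.** For the sliding window of length $n$, there is a stream with $\mu=L=1$ and $G\le3$ on which OGD with every step size $\eta\in(0,1]$ has

$$
\lim_{T\to\infty}\mathrm{PG}(T)\ge\frac{\ln n-\mathcal O(1)}{2\pi n}.
$$

*Proof.* Let $c_t$ have one real coordinate $(-1)^t$ and the complex coordinates $n^{-1/2}e^{\mathrm i\omega_lt}$, $1\le l\le n/4$. For the window, $|B(\pi)|\le1/n$, $\operatorname{Re}B(\omega_l)=1/(n\omega_l)+\mathcal O(1/n)$ and $|B(\omega_l)|^2=\mathcal O(l^{-2})$. Its loss is thus $-(\ln n-\mathcal O(1))/(2\pi n)$.

For OGD, $|1-B|^2-1$ is at least $\eta$ at frequency $\pi$. At $\omega_l$ it is at least $-\eta^2/(\eta^2+\lambda^2)$, where $\lambda\ge4l/n$. Twice the loss of OGD is therefore at least

$$
\eta-\int_0^\infty\frac{\eta^2\,dx}{\eta^2+16x^2}=\Big(1-\frac\pi8\Big)\eta>0.\qquad∎
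$$

**Remark 4.** Monotonicity of the kernel cannot be dropped. Weights $1/n$ on the ages $2,4,\dots,2n$ predict $c_t=(-1)^t$ exactly, while OGD has a long-run gap of at least $1/2$.

## VI. Conclusion

We compared retraining on temporally weighted data with learning from the newest sample alone. On every stream and for every fading kernel, retraining improves the long-run prediction loss of tuned OGD by at most $\mathcal O(\sqrt\kappa\,\ln n/n)$. For fixed $\kappa$, this order is exact. Over all learners with polylogarithmic memory, the optimal gap is $\min\{\sqrt\kappa/n,n^{-2/3}\}$ up to logarithmic factors.

These results concern the loss on incoming data and do not guarantee accuracy on old samples. The lower bounds of Section IV use a large dimension. We do not know the exact logarithmic factors for large $\kappa$, or whether the factor $\kappa$ in (12) is necessary.

## Appendix

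**Lemma 1.** Let Assumption 1 hold, and let the minimizer of every $f_t$ have norm at most $C$. Then Assumption 2 holds with $\mathcal W$ the ball of radius $\sqrt\kappa\,C$ and $G=L(1+\sqrt\kappa)C$.

*Proof.* Let $g=\nabla f_t(w)$. We have $\langle g,w\rangle\ge f_t(w)-f_t(0)+\frac\mu2\|w\|^2$ and $\|g\|^2\le2L(f_t(w)-\min f_t)$. Hence

$$
\|w-g/L\|^2\le(1-1/\kappa)\|w\|^2+\tfrac2L\big(f_t(0)-\min f_t\big)\le(1-1/\kappa)\|w\|^2+C^2 .
$$

This proves that the ball is invariant. The gradient bound follows from smoothness. ∎

The next lemma is a variant of standard tracking and discounted-regret arguments [7], [13].

**Lemma 2.** Let $\mu=G=1$ and $0<\eta\le1$, and let $u$ be a $T$-periodic sequence in $\mathcal W$. Then

$$
\mathrm{PL}(w)\le\mathrm{PL}(u)+\frac\eta2+\frac{K\|\Delta u\|_T^2}{2\eta^2}+\frac2{\eta T}
$$

holds with $K=1$ for OGD, and with $K=\kappa$ for the discounted minimizer with $\gamma=1-\eta$.

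*Proof.* In both cases we use functions $\Psi_t\ge0$ such that $\sqrt{\Psi_t}$ is $\sqrt{K/2}$-Lipschitz and

$$
\Psi_{t+1}(u_t)\le(1-\eta)\Psi_t(u_t)-\eta\,[f_t(w_t)-f_t(u_t)]+\eta^2/2. \tag{17}
$$

For OGD, take $\Psi_t=\frac12\|w_t-\cdot\|^2$. Then (17) follows from nonexpansiveness of the projection and strong convexity.

For discounting, first replace the predictions by their periodic version $w_t=\arg\min H_t$, where now $H_{t+1}=(1-\eta)H_t+\eta f_t$. By (5), this changes the PL by at most $1/(\eta T)$. Take $\Psi_t=H_t-\min H_t$. The Lipschitz property follows from $\|\nabla\Psi_t\|^2\le2\kappa\Psi_t$. Since $\|\nabla H_{t+1}(w_t)\|\le\eta$, we have $\min H_{t+1}\ge H_{t+1}(w_t)-\eta^2/2$, which gives (17).

The inequality $(1-\eta)(a+b)^2\le a^2+b^2/\eta$ yields

$$
(1-\eta)\Psi_{t+1}(u_{t+1})\le\Psi_{t+1}(u_t)+\frac K{2\eta}\|u_{t+1}-u_t\|^2 .
$$

Combine this with (17), sum over $t$, and divide by $\eta T$. The telescoping terms contribute at most $2/(\eta T)$ for OGD and cancel in the periodic case. ∎

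**Lemma 3.** Let $N\ge40$ and $n\ge N^3\ln^2N$ be integers, and let $\xi\ge1/N$. Set

$$
m\triangleq\lfloor n/N\rfloor,\qquad A\triangleq\xi^2N^2/m,\qquad\varepsilon\triangleq400A/N^2 .
$$

Let $s_t$, $t\in\mathbb Z$, be independent and uniform on $\{\pm D^{-1/2}\}^D\times\{0\}\subset\mathbb R^D\times\mathbb C^{N^2}$. There are vectors

$$
\nu_t=\sum_{n-m<|j|\le n+m}\varphi(j)s_{t-j}+o_t,
$$

where $o_t\in\{0\}\times\mathbb C^{N^2}$ is a vector of deterministic sinusoids and neither $\varphi$ nor $o_t$ depends on $D$, with the following properties. Let $v_t\triangleq\frac1n\sum_{k=1}^n(s_{t-k}-\nu_{t-k})$ and $h(u)\triangleq\mathbb E\langle\nu_t,v_{t+u}\rangle$. Then, for an absolute constant $C_1$:

(i) $\mathbb E\langle s_t,v_t\rangle=\xi N/n$;

(ii) $\mathbb E\|v_t\|^2\le2/n+40A/N^2$;

(iii) $\mathbb E\|\nu_t\|^2\le C_1A\ln^2N$;

(iv) $h(u)\ge h(0)-\varepsilon$ for $1\le u\le n$.

*Proof.* Let $\alpha\triangleq\xi N/m$, so that $A=\alpha^2m\ge\alpha$. Define the even function

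$$
\varphi(j)\triangleq\begin{cases}-\alpha,&n-m<|j|\le n,\\ \ \ \alpha,&n<|j|\le n+m,\\ \ \ 0,&\text{otherwise.}\end{cases}
$$

Let $r_l\triangleq2(1-\cos(l/N))/(\pi l^2)$. These are the Fourier cosine coefficients of $(1/N-|x|)_+$, so

$$
\sum_{l\ge1}r_l(1-\cos lx)=\min\{x,1/N\},\qquad0\le x\le\pi. \tag{18}
$$

Averaging (18) over $x$ gives $\sum_lr_l\le1/N$. From $0\le r_l\le\min\{N^{-2},2l^{-2}\}$, we also get

$$
\sum_{l>N^2}r_l\le\frac2{N^2},\qquad\sum_{l\le N^2}l\,r_l\le6\ln N,\qquad\sum_{l\le N^2}\frac{r_l}l\le\frac{3\ln N}{N^2}. \tag{19}
$$

From now on, $l$ ranges over $1,\dots,N^2$. Let $o_t$ have the coordinates $\sqrt{\Gamma_l}\,e^{\mathrm i\omega_lt}$, where

$$
\theta\triangleq\frac1{24\ln N},\qquad\omega_l\triangleq\frac{2\pi l+2\theta}n,\qquad\Gamma_l\triangleq80A\,r_l\,\frac{n\sin(\omega_l/2)}{\sin\theta}.
$$

Since $\omega_l\le\pi$, we have $2l\le n\sin(\omega_l/2)\le4l$.

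(i) We have $\mathbb E\langle s_t,v_t\rangle=-\frac1n\sum_{k=1}^n\varphi(-k)=\alpha m/n=\xi N/n$.

(ii) The partial sums $\Phi(j)\triangleq\sum_{i<j}\varphi(i)$ are bounded by $\alpha m$ and are nonzero at no more than $4m$ points. The coefficient of $s_{t-j}$ in $v_t$ is $\frac1n[\mathbf 1\{1\le j\le n\}-\Phi(j)+\Phi(j-n)]$. The random part of $v_t$ thus contributes at most

$$
\big(n^{-1/2}+4\alpha m^{3/2}/n\big)^2\le2/n+32A/N^2 .
$$

By (19), the sinusoids contribute

$$
\sum_l\frac{\Gamma_l\sin^2\theta}{n^2\sin^2(\omega_l/2)}\le80A\,\theta\sum_l\frac{r_l}{2l}\le\frac{5A}{N^2}.
$$

(iii) We have $\mathbb E\|\nu_t\|^2=4A+\sum_l\Gamma_l$, which is $\mathcal O(A\ln^2N)$ by (19).

(iv) Let $R(j)\triangleq\sum_i\varphi(i)\varphi(i+j)$. Then $h=h_1+h_2$, where

$$
h_1(u)=\frac1n\sum_{k=1}^n(\varphi-R)(u-k),\qquad h_2(u)=-\frac1n\sum_{k=1}^n\sum_l\Gamma_l\cos\big(\omega_l(u-k)\big).
$$

The summands are even functions of $u-k$, so $h(u)=h(n+1-u)$. It therefore suffices to treat $1\le u\le(n+1)/2$. Set $x\triangleq2\pi(u-\frac12)/n\in[u/n,\pi]$ and $\bar x\triangleq\min\{x,1/N\}$.

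We have $\|\varphi-R\|_\infty\le5A$ and $\|\varphi-R\|_1\le20Am$. Hence

$$
|h_1(u)-h_1(0)|\le\min\{10Au/n,\ 40Am/n\}\le40A\bar x. \tag{20}
$$

Summing the cosines over $k$ gives $h_2(u)=-80A\,Q(x)$ and $h_2(0)=-80A\,Q(-\pi/n)$, where

$$
Q(x)\triangleq\sum_lr_l\cos\big((l+\theta/\pi)x-\theta\big).
$$

With $\zeta\triangleq\theta(1-x/\pi)\in[0,\theta]$, we can write

$$
Q(0)-Q(x)=\cos\zeta\sum_lr_l(1-\cos lx)-(\cos\zeta-\cos\theta)\sum_lr_l-\sin\zeta\sum_lr_l\sin lx .
$$

By (18) and (19), the first term is at least $\bar x\cos\theta-4/N^2$. The second has magnitude at most $\theta x/(\pi N)\le\theta\bar x$. The third has magnitude at most $\theta\min\{6x\ln N,1/N\}\le\bar x/4$. Thus $Q(0)-Q(x)\ge\bar x/2-4/N^2$.

Since $|Q'|\le12\ln N$, we also have $|Q(-\pi/n)-Q(0)|\le1/N^2$. Therefore

$$
h_2(u)-h_2(0)\ge80A\big(\bar x/2-5/N^2\big)=40A\bar x-\varepsilon .
$$

Together with (20), this proves (iv). ∎
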